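# The Stability Threshold of Covariance Constrained Online Control under Random Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance constrained online LQ control (COCO-LQ) handles a time-varying system by capping the stationary covariance of each frozen closed loop at $1/(1-\alpha)$ times the noise covariance. It is known to be stable against adversarial dynamics when $\alpha<1/2$. We determine how far $\alpha$ can be raised when the dynamics are i.i.d. with an unknown distribution. The exact threshold is $\alpha_*=0.6532\ldots$, the root of an explicit equation. Below it, every feasible instance in every dimension is stable in mean square. Above it, there are fully actuated instances whose state diverges almost surely. We also find the exact worst-case growth rate of every moment, and we locate the threshold for positively correlated reversible Markov dynamics to within about $10^{-3}$. The method gives a minimax formula for the fastest growth of i.i.d. products from any bounded class of matrices that is closed under direct sums and orthogonal similarity.

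## 1. Introduction

An online controller for a linear time-varying (LTV) system chooses its gain from the current model alone. Making each frozen closed loop stable is not enough, because a product of stable matrices can be unstable. Qu et al. (2021) proposed a simple remedy, COCO-LQ. It solves the semi-definite program (SDP) of LQ control for the current model, with a cap on the stationary state covariance. A parameter $\alpha$ sets the cap. Small $\alpha$ forces nearly deadbeat control, and $\alpha\to1$ recovers the unconstrained LQ gain.

Qu et al. prove input-to-state stability (ISS) for $\alpha<1/2$ under arbitrary variation. They observe stability at larger values in some simulations, and ask whether the bound can be relaxed or made instance dependent. Against an adversary it cannot be raised (Section 3). The adversary, however, has to time its switches against the state, and an environment driven by weather or by random faults does not do that. At the same time, the distribution of such an environment is seldom known, and COCO-LQ does not use it. This leads to the question we study:

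<center><i>How loose can the covariance cap be if the dynamics are random and their distribution is unknown?</i></center>

**Contributions.** We answer the question exactly for i.i.d. dynamics. We give a formula $\Lambda(\alpha)$ for the worst per-step growth factor of the squared state, over all distributions and dimensions. The same formula governs mean-square and almost sure growth, and it crosses one at $\alpha_*=0.6532\ldots$. The safe covariance cap thus rises from $2$ to $2.88$ times the noise covariance, with no restriction on how fast the system changes.

The main tool is a family of matrix norms $\omega_\theta^{1/2}$, $0<\theta<1$. A bound on one of them, checked separately on each closed loop, certifies stability under every i.i.d. law. We prove that these certificates are complete for classes closed under direct sums and orthogonal similarity. We then compute the threshold $\alpha_m$ for the $m$-th moment, for every real $m>0$, and the adversarial value $1/2$ emerges as the limit $m\to\infty$. Finally, we extend the guarantee to correlated dynamics.

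**Related work.** Our results connect online control with the theory of random matrix products.

*Online control.* COCO-LQ builds on the SDP formulation and the sequential strong stability of Cohen et al. (2018). Frozen-time designs are classically justified by slow variation (Desoer, 1970). Without an assumption of that kind, we know of no earlier guarantee for COCO-LQ at any $\alpha\ge1/2$.

*Random matrix products.* For a given i.i.d. law, mean-square stability is decided by the spectral radius of $\mathbb E[M\otimes M]$ (Costa et al., 2005), and Sutter et al. (2019) give one-step bounds on the Lyapunov exponent. Schuurmans et al. (2019) treat uncertain probabilities on a known finite set of modes. Ogura and Martin (2014) show that moment growth rates tend to the joint spectral radius. Closest in aim is the work of Chitour et al. (2018), who characterize the finite sets of matrices for which Markov switching can match adversarial switching. We maximize over the modes, their law and the dimension together, and compute the resulting gap.

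*Borrowed tools.* The trace functional defining $\omega_\theta$ is that of Wigner, Yanase and Dyson (see Lieb, 1973). Passing from a numerical range bound to a resolvent bound follows Lumer and Phillips (1961). Our use of complex interpolation on matrix products follows Sutter et al. (2017). The exponential tilt in our lower bound is the one used for truncated Toeplitz matrices (Schmidt and Spitzer, 1960), and using rotational invariance to compute Lyapunov exponents goes back to Cohen and Newman (1984).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_p$ for the Schatten norms, and $\|\cdot\|_F=\|\cdot\|_2$. The conjugate transpose of $M$ is $M^*$. A *density* is a positive definite matrix of trace one.

## 2. Model & Background

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t\in\mathbb R^d,$$
where $x_0$ is deterministic and the $w_t\sim\mathcal N(0,W)$ are i.i.d. and independent of the system matrices. Except in Section 4.5, the pairs $(A_t,B_t)$ are i.i.d. The controller sees $(A_t,B_t)$ before choosing $u_t$.

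Fix $Q,R,W\succ0$ and $\alpha\in(0,1)$, and put
$$c=\frac1{1-\alpha}.$$
At time $t$, COCO-LQ solves
$$\min_{\Sigma\succeq0}\ \operatorname{Tr}(Q\Sigma_{xx})+\operatorname{Tr}(R\Sigma_{uu})\quad\text{s.t.}\quad\Sigma_{xx}=[A_t\ B_t]\,\Sigma\,[A_t\ B_t]^\top+W,\qquad\Sigma_{xx}\preceq cW,\tag{1}$$
and plays $u_t=K_tx_t$ with $K_t=\Sigma_{xu}^\top\Sigma_{xx}^{-1}$. As in Qu et al., we assume that (1) is feasible. We take $K_t$ to be a fixed measurable function of $(A_t,B_t)$.

The substitution $x\mapsto W^{-1/2}x$ preserves the form of (1), so we set $W=I$ throughout. Write $M_t=A_t+B_tK_t$ and $\Pi_t=M_{t-1}\cdots M_0$, with $\Pi_0=I$.

**Stability.** We measure stability by the growth of $\Pi_t$.

**Definition 1 (Growth factors).** For $m>0$, let $r_m=\lim_t(\mathbb E\|\Pi_t\|^m)^{2/(mt)}$. Let $r_0$ be the almost sure limit of $\|\Pi_t\|^{2/t}$.

The first limit exists by submultiplicativity. The second exists and is constant by Furstenberg and Kesten (1960). The number $r_m$ is nondecreasing in $m\ge0$. For $m\ge1$, Minkowski's inequality shows that $r_m<1$ implies ISS in the $m$-th moment.

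**Cost.** The average cost is $J=\limsup_T\frac1T\sum_{t<T}\mathbb E[x_t^\top Qx_t+u_t^\top Ru_t]$.

Let $\mathcal C_\alpha$ be the class of real square matrices $M$, of any size, for which
$$S(M):=\sum_{j\ge0}M^j(M^j)^\top\preceq cI.$$
It is closed under direct sums and orthogonal similarity.

**Proposition 2 (Cohen et al., 2018; Qu et al., 2021).** *Every $M_t$ lies in $\mathcal C_\alpha$. In particular, $\|M_t\|^2\le c-1$.*

Indeed, $\Sigma\succeq0$ gives $\Sigma_{uu}\succeq K_t\Sigma_{xx}K_t^\top$. Hence $\Sigma_{xx}\succeq M_t\Sigma_{xx}M_t^\top+I$, and iterating gives $S(M_t)\preceq\Sigma_{xx}$.

The following converse, proved in Appendix A, turns any bad product from $\mathcal C_\alpha$ that we construct into a run of the algorithm.

**Lemma 3.** *For every $M\in\mathcal C_\alpha$ there are $\epsilon>0$ and a matrix $A$ with the following property. If $Q=\epsilon I$, $R=B_t=I$ and $A_t=O^\top AO$ with $O$ orthogonal, then $M_t=O^\top MO$.*

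## 3. A Naive Approach

The bound $\|M_t\|^2\le c-1$ explains the condition $\alpha<1/2$. The obvious way to use randomness is to replace it by $r_2\le\|\mathbb E[M_0^\top M_0]\|$. This yields no better guarantee, since the right side can still equal $c-1$. One may instead try to guess the threshold by randomizing the adversary's strategy.

**Example 1.** Let $M=\sqrt{c-1}\,e_2e_1^\top\in\mathbb R^{2\times2}$. Then $S(M)=\operatorname{diag}(1,c)$, and $M^\top$ is orthogonally similar to $M$. By Lemma 3, both are closed loops of COCO-LQ for the same costs.

If they alternate, then $\|\Pi_t\|^2=(c-1)^t$. So $1/2$ is the exact adversarial threshold.

If a fair coin chooses between them, then $\Pi_t$ vanishes unless the choices alternate, which has probability $2^{1-t}$. Therefore
$$r_m=2^{-2/m}(c-1).\tag{2}$$
Mean-square stability is lost at $\alpha=2/3$, although $r_0=0$.

The example suggests that the mean-square threshold is $2/3$ and that almost sure stability survives well beyond it. Both suggestions are false.

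## 4. Main Result

We define the threshold in Section 4.1 and prove stability below it in Section 4.2. Section 4.3 shows that it is exact. Sections 4.4 and 4.5 treat higher moments and correlated dynamics. The proofs are in the Appendix.

### 4.1 The Threshold

For $C\ge1$ and $0<\theta<1$, define
$$g_\theta(C)=\max_{0\le q\le1}\ q^{1-\theta}\big(q+(1-q)C^{1/\theta}\big)^\theta,\qquad g(C)=\inf_{0<\theta<1}g_\theta(C).$$
The maximum has the closed form
$$g_\theta(C)=\begin{cases}1,&\theta C^{1/\theta}\le1,\\[2pt] C\,\theta^\theta(1-\theta)^{1-\theta}\,(1-C^{-1/\theta})^{\theta-1},&\text{otherwise.}\end{cases}\tag{3}$$
Set
$$\Lambda(\alpha)=\alpha\,g\!\left(\frac1{1-\alpha}\right).$$
This function is continuous and strictly increasing. Let $\alpha_*$ be the solution of $\Lambda(\alpha_*)=1$. Then $0.6532<\alpha_*<0.6533$. These elementary facts are checked in Appendix F.

### 4.2 Stability

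**Theorem 4.** *Let $(A_t,B_t)$ be i.i.d. and let $\Lambda=\Lambda(\alpha)$. Then $r_0\le r_2\le\Lambda$. If $\alpha<\alpha_*$, then for all $t$,*
$$\mathbb E\|x_t\|^2\le e\,d\,(t+1)\Lambda^t\|x_0\|^2+\frac d{1-\Lambda}.\tag{4}$$
*If in addition $\mathbb E\|K_0\|^2<\infty$, then $J\le d\,\|Q+\mathbb E[K_0^\top RK_0]\|/(1-\Lambda)$.*

Since $\mathbb E\|w_t\|^2=d$, the noise is amplified by at most $1/(1-\Lambda)$ in every dimension.

For $\alpha>1/2$, Example 1 rules out a norm that all admissible closed loops contract. We use instead that the covariance evolves under one fixed map, $X\mapsto\mathbb E[M_0XM_0^\top]$. It is then enough to control a numerical range of that map, and such a bound is linear in the law.

**Definition 5.** For a square matrix $M$ and a density $Z$, let
$$f_\theta(M,Z)=\operatorname{Tr}\big(Z^{1-\theta}MZ^\theta M^*\big)=\big\|Z^{(1-\theta)/2}MZ^{\theta/2}\big\|_F^2.$$
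For real $M$ and $0<\theta<1$, let $\omega_\theta(M)$ be the supremum of $f_\theta(M,Z)$ over real densities $Z$.

Hölder's inequality gives $\omega_\theta(M)\le\|M\|^2$. Theorem 4 follows from the next two lemmas. We allow complex matrices in both, because Section 4.4 needs them.

**Lemma 6.** *Let $M_t$ be bounded i.i.d. $d\times d$ matrices over $\mathbb R$ or $\mathbb C$. Let $0<\theta<1$ and $\lambda>0$. Suppose that $\mathbb Ef_\theta(M_0,Z)\le\lambda$ for all densities $Z$ over the same field. Then for all $\mu>\lambda$ and $t\ge0$,*
$$\sum_{s\ge0}\mu^{-s}\,\mathbb E\|\Pi_s\|_F^2\le\frac d{1-\lambda/\mu},\qquad\mathbb E\|\Pi_t\|_F^2\le e\,d\,(t+1)\lambda^t.\tag{5}$$

Call a matrix *$C$-admissible* if it has the form
$$T=G^{1/2}\,U\,\big(G+C(I-G)\big)^{1/2},\qquad0\preceq G\preceq I,\quad\|U\|\le1.$$

**Lemma 7.** *(a) If $M\in\mathcal C_\alpha$, then $M/\sqrt\alpha$ is $c$-admissible. (b) If $T$ is $C$-admissible, then $f_\theta(T,Z)\le g_\theta(C)$ for all $0<\theta<1$ and all real or complex densities $Z$.*

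### 4.3 Instability and the Role of Dimension

The bound in Theorem 4 cannot be improved, even if we ask only for almost sure stability.

**Theorem 8.** *For every $\alpha\in(0,1)$ and $\lambda<\Lambda(\alpha)$, there is an i.i.d. instance with $r_0>\lambda$. In it, $R=B_t=I$, $Q=\epsilon I$, and $A_t$ is a random orthogonal conjugate of one fixed matrix. For every $\alpha>\alpha_*$, there is such an instance in which $\|x_t\|$ grows exponentially almost surely, from every initial state.*

The dimension in this construction depends on $\alpha$ and $\lambda$. For mean-square stability its effect is small. By Theorem 4 and Example 1, padded with zeros, the mean-square threshold in each fixed dimension $d\ge2$ lies in $[\alpha_*,2/3]$.

The exactness is not special to the covariance constraint.

**Theorem 9.** *Let $\mathcal M$ be a nonempty, norm-bounded class of real square matrices that is closed under direct sums and orthogonal similarity. Then, with suprema over all i.i.d. sequences of matrices of a common size in $\mathcal M$,*
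$$\sup r_0=\sup r_2=\inf_{0<\theta<1}\ \sup_{M\in\mathcal M}\omega_\theta(M).$$

Consider any constraint on the frozen closed loop that defines such a class. By Theorem 9, it guarantees a uniform decay rate under all i.i.d. laws if and only if it implies $\omega_\theta(M)\le\lambda$ for some fixed $\theta$ and $\lambda<1$.

This also supplies an instance-dependent test. Since $\omega_\theta^{1/2}$ is a norm, the condition $\omega_\theta(A+BK)\le\lambda$ is convex in $K$. For $\theta=1/2$, vectorizing $Z^{1/2}$ shows that it follows from $M\otimes M+M^\top\otimes M^\top\preceq2\lambda I$.

### 4.4 Higher Moments

For $m\ge0$, put $k=\max\{1,m/2\}$ and
$$\Lambda_m(\alpha)=\alpha\,g(c^k)^{1/k}.$$
Let $\alpha_m$ be the solution of $\Lambda_m(\alpha_m)=1$.

**Theorem 10.** *For every real $m\ge0$, the supremum of $r_m$ over all i.i.d. instances is $\Lambda_m(\alpha)$. For $m\ge2$, every instance satisfies*
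$$\mathbb E\|\Pi_t\|^m\le e\,d\,(t+1)\,\Lambda_m(\alpha)^{mt/2}.\tag{6}$$
*For $m>0$, the moment $\mathbb E\|x_t\|^m$ is bounded in every instance if $\alpha<\alpha_m$, and it grows exponentially in some instance if $\alpha>\alpha_m$.*

We have $\alpha_m=\alpha_*$ for $m\le2$. For $m\ge2$ we have $1/2<\alpha_m\le1/(1+2^{-2/m})$, so $\alpha_m\to1/2$. Raising $\alpha$ from $1/2$ to $\alpha_*$ therefore gives up control of the moments of the state in order, starting with the highest.

### 4.5 Correlated Dynamics

Let $(A_t,B_t)$ now be a function of $\xi_t$, where $(\xi_t)$ is a stationary reversible Markov chain with invariant law $\pi$. Call the chain *positive* if its transition operator is positive semi-definite on $L^2(\pi)$. Examples are i.i.d. sequences, reversible chains that stay put with probability at least $1/2$, and reversible continuous-time processes sampled at a fixed period.

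**Theorem 11.** *For a positive reversible chain, (5) holds with $\lambda=\alpha g_{1/2}(c)$. If $c^2(c-1)<4(c+1)$, that is, if $\alpha<0.65219\ldots$, then $\lambda<1$ and (4) holds with $\lambda$ in place of $\Lambda$.*

Together with Theorem 8, this places the threshold for such chains between $0.6521$ and $0.6533$. Positivity cannot be dropped, because the alternating sequence of Example 1, started at a random phase, is a reversible chain.

## 5. Examples

The numbers in this section are evaluations of the formulas above. They do not come from simulations.

### 5.1 Growth Factors and Thresholds

| $\alpha$ | $0.3$ | $0.4$ | $0.5$ | $0.6$ | $2/3$ |
|---|---|---|---|---|---|
| worst i.i.d. factor $\Lambda(\alpha)$ | 0.300 | 0.414 | 0.573 | 0.814 | 1.057 |
| worst adversarial factor $c-1$ | 0.429 | 0.667 | 1 | 1.5 | 2 |

At $\alpha=1/2$, where the adversarial guarantee ends, (4) bounds the limiting mean square by $2.35d$. A time-invariant system can already reach $2d$.

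The worst time-invariant growth factor is $\alpha$, attained by $M=\sqrt\alpha\,I$. Appendix F shows that
$$\Lambda(\alpha)=\alpha\quad\text{if and only if}\quad\alpha\le1-e^{-1/e}\approx0.3078.$$
In this range, i.i.d. variation does not slow the worst-case decay at all.

Some higher thresholds are $\alpha_3\approx0.609$, $\alpha_4\approx0.584$ and $\alpha_8\approx0.543$.

### 5.2 An Unstable Instance below 2/3

Take six copies of the map $e_0\mapsto\sqrt{c-1}\,e_1$, $e_1\mapsto\sqrt\alpha\,e_2$, $e_2\mapsto0$. Their direct sum lies in $\mathcal C_\alpha$. Put all six copies of $e_1$ and five copies of $e_0$ in one block, and the other seven coordinates in a second block. At each step, conjugate by a uniformly random permutation that preserves the blocks.

Starting from a basis vector, the expected energies of the two blocks evolve by the matrix
$$\begin{bmatrix}5(c-1)/11&(c-1)/7\\6\alpha/11&0\end{bmatrix}.$$
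Its spectral radius is $r_2$. It exceeds one when $6\alpha^2+112\alpha>77$, which holds for $\alpha\ge0.664$. The second block collects energy that Example 1 would lose, and returns part of it. The proof of Theorem 8 uses many such blocks, with sizes in geometric progression.

## 6. Conclusion

Under i.i.d. dynamics with unknown law, the stability threshold of COCO-LQ is $\alpha_*=0.6532\ldots$, both in mean square and almost surely. The adversarial threshold $1/2$ is the limit of the thresholds for high moments. We have not determined the exact threshold in a fixed dimension, nor closed the small gap for positive reversible chains. It would also be useful to know how much cost is saved by constraining $\omega_\theta(A+BK)$ directly in place of the covariance.

## Appendix A. Proof of Lemma 3

Since $S(M)$ converges, $M$ is Schur stable. By the implicit function theorem, for small $\epsilon>0$ the equation
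$$P=\epsilon I+M^\top(P+P^2)M$$
has a symmetric solution $P=\epsilon\sum_j(M^j)^\top M^j+O(\epsilon^2)\succ0$. Put $A=(I+P)M$ and $K=-PM$, so that $A+K=M$.

Substituting $u=Kx+v$ verifies the identity
$$\epsilon\|x\|^2+\|u\|^2+(Ax+u)^\top P(Ax+u)-x^\top Px=(u-Kx)^\top(I+P)(u-Kx).$$
Pair both quadratic forms with a feasible $\Sigma$ for the system $(A,I)$. By the equality constraint in (1), the objective equals
$$\operatorname{Tr}P+\operatorname{Tr}\big((I+P)\,[-K\ \ I]\,\Sigma\,[-K\ \ I]^\top\big).$$
The stationary covariance of the policy $K$ is feasible, because $S(M)\preceq cI$, and it makes the second term zero. Every minimizer therefore has $[-K\ \ I]\Sigma=0$, which gives $\Sigma_{xu}^\top=K\Sigma_{xx}$.

Conjugating $M,P,A,K$ by $O$ preserves all these relations with the same $\epsilon$. ∎

## Appendix B. Proof of Theorem 4

By Proposition 2 and Lemma 7, Lemma 6 applies with $\lambda=\alpha g_\theta(c)$ for every $\theta$. Taking the infimum over $\theta$ gives (5) with $\lambda=\Lambda$. Hence $r_2\le\Lambda$.

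The noise is centered and independent of the stationary sequence $(M_t)$, so
$$\mathbb E\|x_t\|^2=\mathbb E\|\Pi_tx_0\|^2+\sum_{s<t}\mathbb E\|\Pi_s\|_F^2.\tag{7}$$
Now (5) with $\mu=1$ gives (4). The cost bound follows because $K_t$ is independent of $x_t$. It remains to prove the two lemmas.

### B.1 Proof of Lemma 6

Let $\Phi(X)=\mathbb E[M_0XM_0^*]$ and $p=1/\theta$. Applying the hypothesis to $Z=X^p/\operatorname{Tr}X^p$ gives
$$\operatorname{Tr}\big(X^{p-1}\Phi(X)\big)\le\lambda\operatorname{Tr}X^p\qquad\text{for all }X\succ0.$$
Take $X=\sum_{s=0}^t\mu^{-s}\Phi^s(I)$. Since $\Phi$ preserves positivity, $X\preceq I+\mu^{-1}\Phi(X)$. Pair this inequality with $X^{p-1}$ and apply Hölder's inequality:
$$\|X\|_p^p\le d^{\theta}\|X\|_p^{p-1}+\frac\lambda\mu\|X\|_p^p.$$
Thus $\operatorname{Tr}X\le d^{1-\theta}\|X\|_p\le d/(1-\lambda/\mu)$.

By independence, $\operatorname{Tr}\Phi^s(I)=\mathbb E\|\Pi_s\|_F^2$. Letting $t\to\infty$ proves the first bound. For the second, keep only the term $s=t$ and choose $\mu=\lambda(1+1/t)$. The case $t=0$ is trivial. ∎

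### B.2 Proof of Lemma 7

(a) Let $S=S(M)$ and $G=(S-I)/(c-1)$, so that $0\preceq G\preceq I$. From $MSM^\top=(c-1)G$ and the polar decomposition,
$$MS^{1/2}=\sqrt{c-1}\,G^{1/2}U_1$$
for a partial isometry $U_1$.

Let $D=G+c(I-G)$. Since $S=(I-G)+cG$, convexity of $s\mapsto1/s$ gives $cS^{-1}\preceq D$. The matrices $S$ and $D$ commute, so $U_2=\sqrt c\,S^{-1/2}D^{-1/2}$ is a contraction. As $(c-1)/c=\alpha$, we obtain
$$M=\sqrt\alpha\,G^{1/2}U_1U_2D^{1/2}.$$
All the factors are measurable functions of $M$.

(b) Now let $D=G+C(I-G)$. Hölder's inequality for Schatten norms gives
$$f_\theta(T,Z)\le\big\|Z^{(1-\theta)/2}G^{1/2}\big\|_{2/(1-\theta)}^2\ \big\|D^{1/2}Z^{\theta/2}\big\|_{2/\theta}^2.$$
The inequality of Lieb and Thirring (1976) states that $\operatorname{Tr}(YXY)^s\le\operatorname{Tr}(Y^sX^sY^s)$ for $X,Y\succeq0$ and $s\ge1$. Applying it to each factor yields
$$f_\theta(T,Z)\le\big(\operatorname{Tr}ZG^{1/(1-\theta)}\big)^{1-\theta}\big(\operatorname{Tr}ZD^{1/\theta}\big)^\theta.$$
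We have $G^{1/(1-\theta)}\preceq G$. Scalar convexity in an eigenbasis of $G$ gives $D^{1/\theta}\preceq G+C^{1/\theta}(I-G)$. With $q=\operatorname{Tr}ZG\in[0,1]$, it follows that
$$f_\theta(T,Z)\le q^{1-\theta}\big(q+(1-q)C^{1/\theta}\big)^\theta\le g_\theta(C).\qquad∎$$

## Appendix C. Proofs of Theorems 8 and 9

The construction has two steps. First we assemble a direct sum whose coordinates split into blocks that gain weighted energy on average. Then we rotate each block at random, which turns the average gain into almost sure growth.

A *pair* $(M,z)$ consists of a real square matrix and a strictly positive probability vector of the same size. Its *profile* is the convex function
$$f(\theta)=f_\theta(M,\operatorname{diag}z)=\sum_{i,j}M_{ij}^2\,z_i^{1-\theta}z_j^\theta,\qquad\theta\in\mathbb R.$$

**Lemma 12.** *Let $\lambda>0$, and let $\mathcal F$ be a family of pairs such that:*

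*(i) for each real $\theta$, some profile exceeds $\lambda$ at $\theta$;*

*(ii) some profile tends to infinity as $\theta\to\infty$, and some profile does so as $\theta\to-\infty$.*

*Then there are a finite direct sum $N$ of matrices from $\mathcal F$ (with repetitions), a partition of its coordinates into blocks $I_h$, and weights $y_h\ge0$, not all zero, such that*
$$\frac1{|I_h|}\sum_{j\in I_h}(N^\top YN)_{jj}\ge\lambda y_h\quad\text{for every }h.\tag{8}$$
*Here $Y$ is the diagonal matrix with entry $y_h$ on $I_h$.*

**Lemma 13.** *Suppose that (8) holds and $\lambda'<\lambda$. For large $\nu$, there are i.i.d. orthogonal matrices $O_t$ such that $M_t=O_t^\top(N\otimes I_\nu)O_t$ has $r_0>\lambda'$.*

### C.1 Proof of Lemma 12

*Step 1: one pair that works for all $\theta$.* By (i), (ii) and compactness, there are finitely many profiles $f_a$, including those in (ii), and a number $\lambda_1>\lambda$ such that $\max_af_a\ge\lambda_1$ on $\mathbb R$. The set
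$$\{v:\text{ for some }\theta,\ v_a>f_a(\theta)\text{ for all }a\}$$
is open, convex and upward closed, and it omits $(\lambda_1,\dots,\lambda_1)$. A separating hyperplane gives probability weights $\beta_a$ with $\sum_a\beta_af_a\ge\lambda_1$ on $\mathbb R$. After mixing in a small amount of the uniform weights, all $\beta_a$ are positive and the infimum still exceeds $\lambda$.

The function $f=\sum_a\beta_af_a$ is the profile of $(M,z)=(\bigoplus_aM_a,\bigoplus_a\beta_az_a)$. It tends to infinity in both directions. Choose $\tau>0$ with $f(\pm\tau)>f(0)$.

These two inequalities, and the bound $f>\lambda$ on $[-\tau,\tau]$, persist under small changes of $z$. We may therefore assume that $z_i$ is proportional to $\zeta^{\ell_i}$, where $\zeta>1$ is rational and the $\ell_i\in[0,\bar\ell]$ are integers. The profile still has a minimizer $\theta\in(-\tau,\tau)$, with $f(\theta)>\lambda$ and $f'(\theta)=0$.

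*Step 2: a cutoff.* Draw $(i,j)$ with probability $M_{ij}^2z_i^{1-\theta}z_j^\theta/f(\theta)$, and let $\chi=\ell_i-\ell_j$. Then $|\chi|\le\bar\ell$, and $f'(\theta)=0$ says that $\mathbb E\chi=0$.

Let $\varphi(s)=\max\{1-s^2,0\}^2$. We claim that, for a large integer $H$,
$$f(\theta)\,\mathbb E\,\varphi\big((h+\chi)/H\big)\ge\lambda\,\varphi(h/H)\qquad\text{for all }|h|<H.\tag{9}$$
The function $\varphi$ is convex on each of the half-lines $|s|\ge1/\sqrt3$. For $|h|\ge2H/3$ and large $H$, (9) thus follows from Jensen's inequality. For $|h|\le2H/3$, the value $\varphi(h/H)$ is bounded away from zero and $\varphi$ is Lipschitz. The expectation is then $(1+O(1/H))\varphi(h/H)$, and (9) follows from $f(\theta)>\lambda$.

*Step 3: the blocks.* For each integer $s\in[-H-\bar\ell,H]$, take $n_0\zeta^{-s}$ copies of $M$, where $n_0$ is chosen to make all these numbers positive integers. Place coordinate $i$ of each such copy in block $s+\ell_i$. Let $N$ be the direct sum of all the copies, and set
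$$y_h=\zeta^{(1-\theta)h}\varphi(h/H).$$

For $|h|\ge H$ we have $y_h=0$, so (8) holds. For $|h|<H$, block $h$ contains $n_0\zeta^{\ell_j-h}$ copies of coordinate $j$, and these make up a fraction $z_j$ of the block. The left side of (8) is therefore
$$\sum_{i,j}z_jM_{ij}^2\,y_{h+\ell_i-\ell_j}=\zeta^{(1-\theta)h}f(\theta)\,\mathbb E\,\varphi\big((h+\chi)/H\big).$$
By (9), this is at least $\lambda y_h$. ∎

### C.2 Proof of Lemma 13

Let $N$ have size $n$. View the state as an $n\times\nu$ matrix $x$, on which $N\otimes I_\nu$ acts by $x\mapsto Nx$. Let $x^h$ consist of the rows in $I_h$. Let $O_t$ act on the spaces $\mathbb R^{I_h\times\nu}$ by independent Haar orthogonal maps. Both $O_t$ and $O_t^\top$ preserve
$$V(x)=\operatorname{Tr}(x^\top Yx)=\sum_hy_h\|x^h\|_F^2.$$

Fix $x$, and let $\Gamma$ be an $n\times\nu$ standard Gaussian matrix. Then $O_tx$ has the law of $\Delta\Gamma$, where $\Delta$ is diagonal with entry $\|x^h\|_F/\|\Gamma^h\|_F$ on $I_h$. So $V(M_tx)$ has the law of $V(N\Delta\Gamma)$.

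Let $\sigma_-$ and $\sigma_+$ be the extreme eigenvalues of $\Gamma\Gamma^\top$. Since $\|\Gamma^h\|_F^2\le|I_h|\sigma_+$, inequality (8) gives
$$V(N\Delta\Gamma)\ge\sigma_-\operatorname{Tr}(\Delta N^\top YN\Delta)\ge\frac{\sigma_-}{\sigma_+}\,\lambda V(x).\tag{10}$$

Let $s_1,\dots,s_n$ be the eigenvalues of $\Gamma\Gamma^\top/\nu$. We use the inequality $(\log s)^2\le s+s^{-1}-2$ and the inverse Wishart mean $\mathbb E(\Gamma\Gamma^\top)^{-1}=I/(\nu-n-1)$, valid for $\nu>n+1$. They give
$$\mathbb E\log^2\frac{\sigma_+}{\sigma_-}\le2\,\mathbb E\sum_i\big(s_i+s_i^{-1}-2\big)=\frac{2n(n+1)}{\nu-n-1}=:\delta^2.$$

Now let $x_t=\Pi_tx_0$ with $V(x_0)>0$. By (10), almost surely $V(x_t)>0$ for all $t$, and the variables
$$\eta_t=\max\Big\{0,\ \log\frac{\lambda V(x_t)}{V(x_{t+1})}\Big\}$$
have second moment at most $\delta^2$ conditionally on the past. The strong law for martingale differences gives $\limsup_t\frac1t\sum_{s<t}\eta_s\le\delta$ almost surely. Hence $r_0\ge\lambda e^{-\delta}$. Finally, $\delta\to0$ as $\nu\to\infty$. ∎

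### C.3 Proof of Theorem 8

For $n\ge1$, let $L_n(C)$ be the weighted shift on $\mathbb R^{n+1}$ defined by
$$e_0\mapsto\sqrt C\,e_1,\qquad e_j\mapsto e_{j+1}\quad(1\le j<n),\qquad e_n\mapsto0.$$
Since $1+\alpha c=c$, we have $S(\sqrt\alpha\,L_n(c))=\operatorname{diag}(1,c,\dots,c)$. So $\sqrt\alpha\,L_n(c)\in\mathcal C_\alpha$.

**Lemma 14.** *If $0<\lambda<g(C)$, then the family of all pairs $(L_n(C),z)$ satisfies (i) and (ii).*

*Proof.* Let $0<\theta<1$ and $0<q<1$. Put
$$b=\frac q{q+(1-q)C^{1/\theta}},\qquad z_0=1-q,\qquad z_j=(1-q)C^{1/\theta}b^j\quad(j\ge1).$$
Then $\sum_{j\ge1}z_j=q$, and
$$Cz_1^{1-\theta}z_0^\theta+\sum_{j\ge1}z_{j+1}^{1-\theta}z_j^\theta=b^{-\theta}\sum_{j\ge1}z_j=q^{1-\theta}\big(q+(1-q)C^{1/\theta}\big)^\theta.$$
For a suitable $q$ this exceeds $\lambda$. Truncating $z$ at a large $n$ and renormalizing proves (i) for this $\theta$.

For the remaining $\theta$, take $n=1$, where the profile is $Cz_1^{1-\theta}z_0^\theta$. Note that $\lambda<g(C)\le C$. If $z_1$ is close to one, the profile is at least $Cz_1>\lambda$ for all $\theta\le0$, and it tends to infinity as $\theta\to-\infty$. Taking $z_0$ close to one handles $\theta\ge1$ and $\theta\to\infty$ in the same way. ∎

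Apply Lemmas 14, 12 and 13 with $C=c$, and multiply the resulting matrices by $\sqrt\alpha$. We obtain random orthogonal conjugates of a single matrix in $\mathcal C_\alpha$, with $r_0$ arbitrarily close to $\alpha g(c)$. Lemma 3 realizes them as closed loops of COCO-LQ.

It remains to include the noise. Let $\Pi_t'=M_{t-1}\cdots M_1$. Given the system matrices, $x_t$ is Gaussian with covariance at least $\Pi_t'\Pi_t'^\top$. Projecting on a top left singular vector of $\Pi_t'$ gives
$$\mathbb P\big(\|x_t\|<s\|\Pi_t'\|\ \big|\ (M_j)_{j\ge0}\big)\le s\qquad\text{for all }s>0.\tag{11}$$
Take $s=t^{-2}$. By the Borel–Cantelli lemma, $\liminf_t\|x_t\|^{2/t}\ge r_0$ almost surely. When $\alpha>\alpha_*$, we can arrange that $r_0>1$. ∎

### C.4 Proof of Theorem 9

Call the right side $\Lambda_{\mathcal M}$. Lemma 6 gives $r_0\le r_2\le\Lambda_{\mathcal M}$. For the converse, let $0<\lambda<\Lambda_{\mathcal M}$. Since $\omega_\theta(M)\le\|M\|^2$, some $M\in\mathcal M$ has $\|M\|^2>\lambda$. If $M$ is a multiple of the identity, the constant sequence has $r_0>\lambda$. Assume that it is not, and let $\mathcal F$ consist of all pairs with matrix in $\mathcal M$.

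Some orthogonal conjugate of $M$ has a nonzero entry in a position $(i,j)$ with $i\ne j$. The choices $z_i<z_j$ and $z_i>z_j$ give (ii).

For $0<\theta<1$, condition (i) follows from the definition of $\Lambda_{\mathcal M}$, after diagonalizing the density by an orthogonal similarity. For $\theta\le0$, conjugate $M$ so that its first row has norm $\|M\|$, and take $z_1$ close to one. Then
$$f(\theta)\ge z_1\sum_jM_{1j}^2(z_j/z_1)^\theta\ge z_1\|M\|^2>\lambda.$$
For $\theta\ge1$, use the first column in the same way.

Lemmas 12 and 13 now give $\sup r_0\ge\lambda$. The matrices they produce lie in $\mathcal M$ by the closure assumptions. ∎

## Appendix D. Proof of Theorem 10

For $m\le2$, the value of $\sup r_m$ follows from Theorems 4 and 8, because $r_0\le r_m\le r_2$. Let $m=2k>2$.

**Upper bound.** By Lemma 7(a), $M_t=\sqrt\alpha\,G_t^{1/2}U_tD_t^{1/2}$, where $D_t=G_t+c(I-G_t)$ and the pairs $(G_t,U_t)$ are i.i.d. On the strip $0\le\operatorname{Re}z\le1$, define
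$$T_t(z)=G_t^{1/2}U_tD_t^{kz/2},\qquad F(z)=T_{t-1}(z)\cdots T_0(z).$$
The function $F$ is bounded and analytic. It satisfies $\Pi_t=\alpha^{t/2}F(1/k)$, and $\|F(iy)\|\le1$ for real $y$.

By convexity, $D_t^k\preceq G_t+c^k(I-G_t)$, and the two sides commute. Since $D_t^{iky/2}$ is unitary, $T_t(1+iy)$ is $c^k$-admissible. Lemmas 6 and 7(b), applied over $\mathbb C$, give
$$\mathbb E\|F(1+iy)\|^2\le e\,d\,(t+1)\,g(c^k)^t\qquad\text{for every real }y.$$

Hirschman's (1952) form of the three lines theorem states the following. For $0<s<1$ there are probability measures $\nu_0,\nu_1$, depending only on $s$, such that every bounded function $F$ that is continuous on the strip and analytic inside it satisfies
$$\log\|F(s)\|\le(1-s)\int\log\|F(iy)\|\,d\nu_0(y)+s\int\log\|F(1+iy)\|\,d\nu_1(y).$$
The matrix case follows from the scalar case applied to $u^*Fv$ for unit vectors $u,v$.

With $s=1/k$, Jensen's inequality gives
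$$\|F(1/k)\|^{2k}\le\int\|F(1+iy)\|^2\,d\nu_1(y).$$
Taking expectations proves (6).

**Lower bound.** Let $0<\lambda<g(c^k)$. Lemmas 14 and 12 give a direct sum $N$ of shifts $L_n(c^k)$ that satisfies (8). Let $N'$ be the corresponding sum of shifts $L_n(c)$, so that $(N'_{ij})^{2k}=N_{ij}^2$. Let $O_t$ be a uniformly random permutation matrix that preserves every block, and put $T_t=O_t^\top N'O_t$.

The matrix $T_t$ maps multiples of basis vectors to multiples of basis vectors. On such vectors, define $V(ae_j)=|a|^{2k}Y_{jj}$. For $j\in I_h$, the vector $O_te_j$ is a uniformly random basis vector of that block. Hence $\mathbb EV(T_te_j)$ is the left side of (8), which is at least $\lambda V(e_j)$.

Starting from a coordinate of largest weight, we get $\mathbb E\|T_{t-1}\cdots T_0\|^{2k}\ge\lambda^t$. Thus $M_t=\sqrt\alpha\,T_t$ has $r_m\ge\alpha\lambda^{1/k}$. Lemma 3 realizes it as a run of COCO-LQ.

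**Moments of the state.** If $r_m<1$, expand $x_t$ in terms of $x_0$ and the noise. Then $\mathbb E\|x_t\|^m$ is bounded, by Minkowski's inequality for $m\ge1$ and by subadditivity of $s\mapsto s^m$ for $m<1$.

If $r_m>1$, then (11) with $s=1/2$ gives $\mathbb E\|x_t\|^m\ge2^{-m-1}\mathbb E\|\Pi_{t-1}\|^m$, which grows exponentially. ∎

## Appendix E. Proof of Theorem 11

Write $M_t=M(\xi_t)$. We work with matrix-valued functions of $\xi$, with inner product $\langle X,X'\rangle=\int\operatorname{Tr}(X^\top X')\,d\pi$ and norm $\|\cdot\|_\pi$. The transition operator $\mathsf P$ acts entrywise. It is self-adjoint with spectrum in $[0,1]$, so $\mathsf P^2\preceq\mathsf P$.

Let $(\Psi X)(\xi)=M(\xi)X(\xi)M(\xi)^\top$. For pointwise positive definite $X$, Lemma 7 with $\theta=1/2$ and $Z=X^2/\operatorname{Tr}X^2$ gives
$$\langle X,\Psi X\rangle\le\lambda\|X\|_\pi^2.$$

Put $X_s(\xi)=\mathbb E[\Pi_s\Pi_s^\top\mid\xi_s=\xi]$, so that $X_0=I$. The Markov property and reversibility give $X_{s+1}=\mathsf P\Psi X_s$. For $\mu>\lambda$, let $X=\sum_{s=0}^t\mu^{-s}X_s$. Then $X=\mathsf PV$, where
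$$V=I+\mu^{-1}\Psi\sum_{s<t}\mu^{-s}X_s\preceq I+\mu^{-1}\Psi X$$
pointwise. Therefore
$$\|X\|_\pi^2=\langle V,\mathsf P^2V\rangle\le\langle V,\mathsf PV\rangle=\langle V,X\rangle\le\sqrt d\,\|X\|_\pi+\frac\lambda\mu\|X\|_\pi^2.$$
It follows that $\int\operatorname{Tr}X\,d\pi\le\sqrt d\,\|X\|_\pi\le d/(1-\lambda/\mu)$. This is the first bound in (5), and the second follows as in Appendix B.1. Identity (7) holds for any stationary sequence $(M_t)$, so (4) follows when $\lambda<1$.

Finally, (3) gives $\lambda=\alpha$ if $c^2\le2$, and $\lambda^2=c^2(c-1)/(4(c+1))$ otherwise. ∎

## Appendix F. Properties of the Threshold

The logarithm of the expression maximized in $g_\theta(C)$ is strictly concave in $q$, and its derivative at $q=1$ is $1-\theta C^{1/\theta}$. If this is nonnegative, the maximum is at $q=1$. Otherwise the maximum exceeds one and is attained at $q=(1-\theta)/(1-C^{-1/\theta})$. This proves (3).

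The choices $q=1$ and $q=1-\theta$ give the lower bound in
$$\max\{1,\ C\theta^\theta(1-\theta)^{1-\theta}\}\le g_\theta(C)\le C.\tag{12}$$
The upper bound is immediate, and it is strict for $C>1$. In particular, $C/2\le g(C)<C$ for $C>1$.

The function $g$ is nondecreasing and $g(C)/C$ is nonincreasing, so $g$ is continuous. Each $\Lambda_m$ is thus continuous and strictly increasing, with
$$2^{-1/k}(c-1)\le\Lambda_m(\alpha)<c-1.$$
This shows that $\alpha_m$ is well defined and satisfies the bounds in Section 4.4.

By (3), $g_\theta(C)=1$ exactly when $C\le\theta^{-\theta}$, and $\max_\theta\theta^{-\theta}=e^{1/e}$. For $C>1$, (12) shows that $g_\theta(C)\to C$ at both ends of $(0,1)$, so the infimum over $\theta$ is attained. Hence $g(C)=1$ if and only if $C\le e^{1/e}$.

To locate $\alpha_*$, note that $\theta\mapsto\theta\log(q+(1-q)C^{1/\theta})$ is the perspective of a convex function. So $\psi(\theta)=\log(\alpha g_\theta(c))$ is convex.

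- At $\alpha=0.6532$, formula (3) gives $\psi(0.45)\approx-7\times10^{-5}$, so $\Lambda<1$.
- At $\alpha=0.6533$, it gives $10^4\psi\approx4.9,\ 3.3,\ 5.1$ at $\theta=0.44,\ 0.45,\ 0.46$. By convexity, $\psi>10^{-4}$ on all of $(0,1)$, so $\Lambda>1$.

Therefore $0.6532<\alpha_*<0.6533$. ∎
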